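# An Approximation Scheme for Colorful Sum of Radii with Arbitrarily Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the colorful sum of radii problem, a metric space is partitioned into classes $P_1,\dots,P_\omega$. We seek $k$ balls of minimum total radius that leave at most $m_i$ points of each class $P_i$ uncovered. The known constant-factor algorithms take exponential time, and for unbounded $\omega$ it is NP-hard to achieve any finite ratio while meeting the bounds $m_i$ exactly. We determine, up to an iterated logarithm, how far these bounds must be relaxed for a polynomial-time approximation scheme to exist. For every fixed $\varepsilon>0$, we give a randomized algorithm that opens at most $k$ balls, has cost at most $(1+\varepsilon)\mathrm{OPT}$, and leaves $O_\varepsilon(\log\omega)\,m_i$ points of each class uncovered. Its running time is a polynomial whose degree depends only on $\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme can replace $\log\omega$ by $\log\omega/\log\log\cdots\log\omega$, for any fixed number of logarithms. In contrast, ratio $9+\varepsilon$ is attainable with the factor $O_\varepsilon(\log\omega/\log\log\omega)$.

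## 1. Introduction

The sum of radii problem asks for $k$ balls of minimum total radius that cover an $n$-point metric space. Gibson et al. [14] prove that it is NP-hard and give a quasi-polynomial approximation scheme. Charikar and Panigrahy [9] obtain the first constant ratio. Buchem et al. [7] improve it to $3+\varepsilon$, even when $m$ points may be left out as outliers. Recently, Grandoni, Gupta and Yadav [15] found a polynomial-time approximation scheme, and Feng et al. [13] gave a faster one that allows a single outlier budget.

A single budget may be spent entirely on one group of the population. Colorful clustering, introduced by Bandyapadhyay et al. [5], prevents this by giving each of $\omega$ classes its own budget $m_i$. For constant $\omega$, Anegg et al. [2] and Jia et al. [17] approximate colorful $k$-center within factors $4$ and $3$. For the sum of radii, Chekuri et al. [10] obtain ratio $O(\log\omega)$ in a covering framework where the number of centers is not a hard constraint; see also [4].

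Liu, Gutin, Xu and Zhang [18] give the first constant ratios with $k$ centers. For $m=\sum_i m_i$, they obtain ratio $2+\varepsilon$ in time exponential in $k+m$, and ratio $7+\varepsilon$ in time $O(n^{\omega^2}((k+m)\log(k/\varepsilon))^k)$. Their work raises the question of what can be done in polynomial time when none of $k$, $m$ and $\omega$ is small.

Some relaxation is necessary. Place the vertices of a graph at mutual distance $1$. For each edge, create a class with budget $1$ that has a point at each endpoint. Then $\mathrm{OPT}=0$ exactly when the graph has a vertex cover of size $k$ (cf. [2]). We keep $k$ as a hard constraint and call an algorithm a *$(\beta,v)$-approximation* if it opens at most $k$ balls, has cost at most $\beta\cdot\mathrm{OPT}$, and leaves at most $v\,m_i$ points of each class uncovered. Here $\mathrm{OPT}$ refers to the original budgets, and we call $v$ the *violation*.

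The existing methods do not give a small violation. The dynamic program of [13] counts outliers, and keeping one counter per class is exponential in $\omega$. Aggregating the classes into one weighted budget gives a violation linear in $\omega$, which is also the order of the bound of Dabas et al. [11] for $k$-median.

**Our contributions.** We prove three results, all for an arbitrary number of classes.

- Our main result is a polynomial-time $(1+\varepsilon,\,O_\varepsilon(\log\omega))$-approximation (Theorem 5).
- This violation is nearly optimal. For every $h$, ratio $1+4^{-h-1}$ requires violation $\Omega(\log\omega/\log^{(h+1)}\omega)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $\log^{(j)}$ is the $j$-fold logarithm (Theorem 9).
- The scheme starts from a $(9+\varepsilon,\,O_\varepsilon(\log\omega/\log\log\omega))$-approximation (Theorem 4). By Theorem 9 with $h=2$, this violation is unattainable at ratio $65/64$. So the order of the best possible violation depends on the ratio.

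The scheme charges for each outlier a price that grows exponentially with the number of points already discarded from its class, as in online load balancing [3]. These prices couple all parts of the instance. The main new step is a procedure that turns an algorithm with ratio $1+\delta$ for the priced problem into one with ratio $1+\delta-\Omega(\delta^2)$. It is applied $O(1/\varepsilon)$ times, however many distance scales the metric has, and for this reason the violation does not depend on $n$.

Several tools come from earlier work. Tight balls and their tripling are from [9], and round-or-cut was used for colorful $k$-center in [2]. As in [15], we use a Lagrangian relaxation, randomly shifted radius thresholds, and the partition of [8] applied to a net of the places where a ball can be useful. Ball carving that succeeds with inverse polynomial probability also appears in [13]. The lower bound nests a test of the kind used by Bhattacharya et al. [6], in a recursion reminiscent of [16].

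## 2. Preliminaries

An instance consists of a set $P=P_1\cup\dots\cup P_\omega$ of $n\ge2$ points, a rational metric $d$, an integer $1\le k\le n$, and integers $m_i\ge0$. Distinct points may be at distance $0$, so overlapping classes can be modeled by copies of a point. By adding empty classes we assume $\omega\ge16$. Throughout, $\varepsilon\in(0,1]$ is a constant, and randomized algorithms succeed with high probability.

A ball $B=B(c_B,r_B)$ is the set $\{p\in P:d(c_B,p)\le r_B\}$, together with its center $c_B\in P$ and its radius. Whenever a ball is put into a family, we lower its radius to the distance of its farthest point. Families are thus drawn from at most $n^2$ balls. We write $\mathrm{cost}(\mathcal S)=\sum_{B\in\mathcal S}r_B$ and $3B=B(c_B,3r_B)$. For a function $\alpha$ on points, $\alpha(X)$ is its sum over $X$.

The *load* of $X\subseteq P$ is $\max_i|X\cap P_i|/m_i$, with $0/0=0$. A set is *light* if its load is at most $1$. To *prune* a family, scan it by non-increasing radius and keep each ball that is disjoint from those already kept. Every ball of the family then lies in $3A$ for some kept ball $A$.

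We first cut the metric into parts that are cheap to cover.

**Lemma 1.** *Given $\tau>0$, one can sample in polynomial time a partition of $P$ in which every part lies within distance $\varepsilon\tau$ of one of its points. For any family $\mathcal O$ of cost at most $\tau$, with probability at least $n^{-32/\varepsilon}/4$, at most $64/\varepsilon^2$ balls of $\mathcal O$ meet more than one part.*

*Proof.* Let $D=\varepsilon\tau/2$ and $\kappa=(2\ln n)/D$. While points remain, take a remaining point $c$ and draw $\rho$ from the exponential distribution with rate $\kappa$. Remove the remaining points within distance $\min(\rho,2D)$ of $c$ as a new part.

Call a ball of $\mathcal O$ *intact* if none of its points has been removed. Let $\Lambda\le2\tau$ be twice the total radius of the intact balls. The radii that split an intact ball $B$ form the interval $[\min_{p\in B}d(c,p),\max_{p\in B}d(c,p))$, of length at most $2r_B$. Let $W$ be the union of these intervals, and let $w(\rho)$ be the measure of $W\cap[0,\rho]$. A radius $\rho\le2D$ lowers $\Lambda$ by at least $w(\rho)$. Call $\rho$ *good* in either of the following cases:

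1. $w(D)\le D/2$ and $\rho\in[0,D]\setminus W$;
2. $w(D)>D/2$, $\rho\in[D,2D]$, and $\rho$ lies in at most $8/\varepsilon$ of the intervals.

We claim that
$$\int_{\rho\text{ good}}\kappa e^{-\kappa\rho}e^{4\kappa w(\rho)}\,d\rho\ \ge\ 1-1/n .$$
In the first case, the substitution $s=\rho-w(\rho)$ shows that the integral is at least $1-e^{-\kappa D/2}=1-1/n$. In the second case, the good radii have measure at least $D/2$ by Markov's inequality, and the integrand is at least $\kappa$. The integral is then at least $\ln n$.

By induction on the number $s$ of remaining points, all further radii are good with probability at least $(1-1/n)^se^{-4\kappa\Lambda}$. Initially this is at least $n^{-32/\varepsilon}/4$. If all radii are good, intact balls are split only in the second case, which occurs at most $2\tau/(D/2)=8/\varepsilon$ times. ∎

A *split instance* $(U,k,\tau)$ has $P$ partitioned into *pieces* as in Lemma 1, with distances between different pieces reset to $\infty$. Only the points of $U\subseteq P$ need to be covered, and we put $\mathrm{out}(\mathcal S)=U\setminus\bigcup\mathcal S$. The split instance is *feasible* if some family $\mathcal O$ has $|\mathcal O|\le k$, $\mathrm{cost}(\mathcal O)\le\tau$ and $\mathrm{out}(\mathcal O)$ light. The next lemma reduces our task to a Lagrangian problem.

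**Lemma 2.** *Let $1\le\beta\le15$. Suppose that, for every feasible split instance and every $\lambda\in(0,(\beta+1)\tau]$, we can find in polynomial time a family $\mathcal S$ such that $\mathrm{out}(\mathcal S)$ has load at most $v$ and*
$$\lambda|\mathcal S|+\mathrm{cost}(\mathcal S)\le\lambda k+\beta\tau. \tag{1}$$
*Then colorful sum of radii has a randomized polynomial-time $(\beta+O(\varepsilon),2v)$-approximation.*

*Proof.* Consider first a feasible split instance. Let $\lambda$ run through the positive multiples of $\varepsilon\tau/n$, up to the first one above $\beta\tau$. The last value gives at most $k$ balls. If the first value does too, its solution costs at most $(\beta+\varepsilon)\tau$.

Otherwise two consecutive values $\lambda<\lambda'$ give families with $|\mathcal S|>k\ge|\mathcal S'|$. Both satisfy (1) for the multiplier $\lambda$, with $\beta+\varepsilon$ in place of $\beta$. So their convex combination with exactly $k$ balls costs at most $(\beta+\varepsilon)\tau$.

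Now choose a separate convex combination of $\mathcal S$ and $\mathcal S'$ in each piece, minimizing the cost subject to using at most $k$ balls. An optimal vertex of this linear program is fractional in at most one piece. If that piece uses a positive number of balls, cover it by one ball of radius at most $\varepsilon\tau$. By integrality, the other pieces use at most $k-1$ balls in this case. We obtain at most $k$ balls of cost at most $(\beta+2\varepsilon)\tau$, and their outliers lie in $\mathrm{out}(\mathcal S)\cup\mathrm{out}(\mathcal S')$.

For a general instance, guess $\tau\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$ and apply Lemma 1 with $\varepsilon^2$ in place of $\varepsilon$. Guess the family $\mathcal G$ of $O(\varepsilon^{-4})$ optimal balls that meet several parts. Then
$$\Big(P\setminus\bigcup\mathcal G,\ \ k-|\mathcal G|,\ \ (1+\varepsilon)\tau-\mathrm{cost}(\mathcal G)\Big)$$
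is a feasible split instance. Its solution, together with $\mathcal G$, costs at most $(\beta+2\varepsilon)(1+\varepsilon)\tau$. If $\mathrm{OPT}=0$, take $\tau$ to be $1/100$ of the least positive distance, which forces cost $0$. We try all guesses on $n^{O(1/\varepsilon^2)}$ independent partitions, and return the cheapest output that has at most $k$ balls and violation at most $2v$. ∎

## 3. $(9+\varepsilon)$-approximation with violation $O(\log\omega/\log\log\omega)$

This section provides the starting solution for the approximation scheme.

**Lemma 3.** *Let $\theta\in(0,1/4]$. For a feasible split instance and any $\lambda>0$, one can find in polynomial time a family $\mathcal S$ that satisfies (1) with $\beta=3+6/(1-2\theta)$, and for which $\mathrm{out}(\mathcal S)$ has load $O(\theta^{-1}\log\omega/\log\log\omega)$.*

*Proof.* By feasibility, the following system in variables $x_B,u_p\in[0,1]$ has a solution:
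$$\sum_Bx_B\le k,\qquad\sum_Br_Bx_B\le\tau,\qquad u_p+\sum_{B\ni p}x_B\ge1\ \ (p\in U),\qquad u(U\cap P_i)\le m_i\ \ (i\le\omega),$$
$$\sum_{B:\,B\cap H\ne\emptyset}x_B\ge1\qquad\text{for every }H\subseteq U\text{ that is not light}. \tag{2}$$
Given $(x,u)$ satisfying the first line, we either find a violated constraint (2) or construct $\mathcal S$. The ellipsoid method then proves the lemma. The *mass* of a set of balls is its total $x$-value.

*Step 1: forming groups.* Let $Q=\{p\in U:u_p\le\theta\}$. The set $U\setminus Q$ has load at most $1/\theta$, and we ignore it. For $p\in Q$, let $R_p$ be the least $R$ such that the balls of radius at most $R$ containing $p$ have mass at least $\theta$. Call $B$ *wide* if it contains some $p\in Q$ with $r_B\ge R_p$. Each $p\in Q$ lies in wide balls of mass at least $1-2\theta$.

Greedily choose a maximal $\alpha:Q\to\mathbb R_{\ge0}$ with $\alpha(B)\le r_B$ for all wide $B$. Every point of $Q$ lies in a wide ball for which equality holds. Prune these tight balls to a family $\mathcal A$. Then
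$$\mathrm{cost}(\mathcal A)\le\alpha(Q)\le\sum_{B\text{ wide}}\frac{x_B\,\alpha(B)}{1-2\theta}\le\frac{\tau}{1-2\theta}.$$
Let the *groups* $H_1,H_2,\dots$ be the unions of the connected components of the intersection graph of $\{3A:A\in\mathcal A\}$. They are disjoint, they cover $Q$, and their diameters sum to at most $6\tau/(1-2\theta)$.

Let $a_j$ be the mass of the balls contained in $H_j$. If $A$ is wide because of $p$, then $3A$ contains every ball of radius at most $R_p$ through $p$. Hence $a_j\ge\theta$. Call a ball *outer* if it is contained in no group, and let $s_j$ be the mass of the outer balls meeting $H_j$.

If $a_j+s_j<1$ and $H_j\cap Q$ is not light, we have found a violated constraint (2). Assume that this happens for no $j$. Put $f_j=(1-a_j-s_j)/(1-s_j)$ if $a_j+s_j<1$, and $f_j=0$ otherwise. In the former case $1-s_j>a_j\ge\theta$. Therefore
$$(1-f_j)\max(0,1-s_j)\le a_j,\qquad f_j\le u_p/\theta\quad\text{for all }p\in H_j\cap Q. \tag{3}$$

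*Step 2: balls serving several groups.* Choose maximal values $\alpha'_j\in[0,\lambda(1-f_j)]$ such that $\sum_{j:H_j\cap B\ne\emptyset}\alpha'_j\le\lambda+3r_B$ for every outer $B$. Scan the tight outer balls by non-increasing radius, and keep a ball if it meets no group met by a previously kept ball.

Assign each group met by a kept ball to that ball. If some other group meets a tight ball $B'$, assign it to a kept ball $B$ with $r_B\ge r_{B'}$ that meets a common group with $B'$. For each kept $B$, open a ball at $c_B$ whose radius is $3r_B$ plus the diameters of the groups assigned to $B$. This ball covers those groups.

Let $J$ index the unassigned groups. By maximality, $\alpha'_j=\lambda(1-f_j)$ for $j\in J$. Using $1\le s_j+\max(0,1-s_j)$ and (3), we get
$$\sum_{B\text{ kept}}(\lambda+3r_B)+\lambda\sum_{j\in J}(1-f_j)\le\sum_j\alpha'_j\le\sum_{B\text{ outer}}x_B(\lambda+3r_B)+\lambda\sum_ja_j\le\lambda k+3\tau. \tag{4}$$

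*Step 3: abandoning groups.* Consider the indices $j\in J$ with $f_j>0$. For these, $w_{ij}=|H_j\cap Q\cap P_i|/m_i$ lies in $[0,1]$, and $\sum_jw_{ij}f_j\le1/\theta$ by (3). With $b=\ln\omega$, we have
$$\Psi(f):=\sum_i\prod_j\big(1+f_j(b^{w_{ij}}-1)\big)\le\omega e^{(b-1)/\theta}\le\omega^{1+1/\theta}.$$
The function $\Psi$ is concave when one coordinate rises and another falls at the same rate. As in pipage rounding [1], we can therefore make all but one coordinate integral without changing $\sum_jf_j$ or increasing $\Psi$.

Let $F$ be the resulting support. Then $|F|\ge\sum_{j\in J}f_j$, and $\bigcup_{j\in F}H_j\cap Q$ has load at most $1+(1+1/\theta)\ln\omega/\ln b$. Cover each group in $J\setminus F$ by one ball of radius at most its diameter. Inequality (1) follows from (4) and the bound on the diameters. ∎

Lemmas 2 and 3 with $\theta=\Theta(\varepsilon)$ give the following.

**Theorem 4.** *For every fixed $\varepsilon>0$, colorful sum of radii has a randomized polynomial-time $(9+\varepsilon,\ O(\varepsilon^{-1}\log\omega/\log\log\omega))$-approximation.*

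**Remark 1.** On a uniform metric with equal budgets, minimizing the violation at cost $0$ is the robust $k$-median problem. Bhattacharya et al. [6] show that it is $\Omega(\log\omega/\log\log\omega)$-hard to approximate, unless NP can be solved in time $2^{n^\delta}$ for every $\delta>0$. Under the randomized form of this assumption, no finite ratio allows a violation of smaller order than that of Theorem 4.

## 4. $(1+\varepsilon)$-approximation with violation $O(\log\omega)$

We now prove the main result.

**Theorem 5.** *For every fixed $\varepsilon>0$, colorful sum of radii has a randomized polynomial-time $(1+\varepsilon,\ (2/\varepsilon)^{O(1/\varepsilon)}\log\omega)$-approximation. The degree of the polynomial depends only on $\varepsilon$.*

Section 4.1 introduces prices for outliers and solves the priced problem within a constant factor. Section 4.2 refines a given cover, using a solver for the priced problem as a subroutine. Section 4.3 shows that refinement yields a better solver, and Section 4.4 completes the proof.

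We scale distances so that $\lambda=1$. The *weight* of a ball is $\mu(B)=1+r_B$, so that $\mu(\mathcal S)=|\mathcal S|+\mathrm{cost}(\mathcal S)$. A ball $B$ lies *within* $(p,R)$ if $d(p,c_B)+r_B\le R$. A family is *sparse* if, for all $p\in P$ and $R\ge0$, its members within $(p,R)$ have total weight at most $1+2R$. It is *weakly sparse* if the same holds with the bound $5(1+R)$.

### 4.1. Pricing the outliers

Fix a rate $t\in(0,1]$. A *state* is a positive vector $z\in\mathbb Q^\omega$. In state $z$, a point $p\in P_i$ has *price* $y_z(p)=tz_i/m_i$, which is infinite if $m_i=0$. To *discard* $p$ is to pay its price and add that amount to $z_i$. Prices therefore never fall. If discards with total payment $\Delta$ lead from $z$ to $z'$, then
$$y_{z'}(M)\le y_z(M)+t\Delta\qquad\text{for every light }M. \tag{5}$$

For $\gamma\in(0,1]$, a *$(\delta,\gamma)$-solver* is a deterministic polynomial-time algorithm that receives $V\subseteq P$, a state $z$ and a rate $t\le\gamma$. It discards some points of $V$, with total payment $\Delta$, and covers the others by a family $\mathcal S$. It guarantees that
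$$\mu(\mathcal S)+\gamma\Delta\le(1+\delta)\mu(\mathcal O)+y_z(M) \tag{6}$$
whenever $M\subseteq V$ is light and $\mathcal O$ covers $V\setminus M$. If an algorithm achieves (6) with $\psi\,y_z(M)$ as the last term, where $\psi\ge1$, then running it from the state $z/\psi$ gives a $(\delta,\gamma/\psi)$-solver.

> **Algorithm 1: Saturate$(V,z)$**
> 1. Set $\alpha\equiv0$.
> 2. For each $p\in V$ in turn, let $s=\min_{B\ni p}(\mu(B)-\alpha(B))$. If the current price of $p$ is at most $s$, set $\alpha(p)$ to this price and discard $p$. Otherwise set $\alpha(p)=s$.
> 3. Prune the balls with $\alpha(B)=\mu(B)$, and return the resulting family $\mathcal A$.

**Lemma 6.** *Let $t\le1/5$, and let Algorithm 1 pay $\Delta$ and end in state $z'$. Then $\alpha\le y_{z'}$, and $\alpha(B)\le\mu(B)$ for every ball $B$. The family $\mathcal A$ is sparse, and the balls $3A$ with $A\in\mathcal A$ cover the points of $V$ that were not discarded. If $M\subseteq V$ is light and $\mathcal O$ covers $V\setminus M$, then*
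$$\max(\mu(\mathcal A),\Delta)\le\alpha(V)\le\tfrac54\big(\mu(\mathcal O)+y_z(M)\big).$$
*In particular, a $(4,1/5)$-solver exists.*

*Proof.* The first two claims hold by construction. Every point that is not discarded lies in a tight ball, which gives the covering claim. The members of $\mathcal A$ are disjoint and tight. So those within $(p,R)$ have weight at most $\alpha(B(p,R))\le1+R$, and likewise $\mu(\mathcal A)\le\alpha(V)$.

Clearly $\Delta\le\alpha(V)$. By (5),
$$\alpha(V)\le\mu(\mathcal O)+\alpha(M)\le\mu(\mathcal O)+y_z(M)+t\,\alpha(V),$$
which gives the stated bound. The family $\mathcal S$ of tripled balls satisfies $\mu(\mathcal S)+\Delta\le4\alpha(V)\le5\mu(\mathcal O)+5y_z(M)$. ∎

### 4.2. Refining a sparse cover

Fix $\xi\in(0,1/100]$ and a sparse family $\mathcal A$, whose members we call *atoms*. A ball $B$ is *small* if some atom $A$ satisfies $\mu(B)\le\xi r_A$ and $d(c_A,c_B)\le5r_A$. Otherwise it is *big*. A family $\mathcal O$ splits accordingly into $\mathcal O_{\rm small}$ and $\mathcal O_{\rm big}$. The next lemma confines the error of a solver to the small balls.

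**Lemma 7.** *Suppose that a $(\delta,\gamma)$-solver exists with $\delta\le4$, and let $t\le\xi\gamma$. There is a deterministic polynomial-time algorithm that receives $V$, $z$ and a sparse family $\mathcal A$ whose tripled balls cover $V$. It discards points of $V$ with total payment $\Delta$ and covers the others by a family $\mathcal S$, so that*
$$\mu(\mathcal S)+\xi\gamma\Delta\le\mu(\mathcal O)+\delta\,\mu(\mathcal O_{\rm small})+y_z(M)+C\xi\big(\mathrm{cost}(\mathcal O)+\mathrm{cost}(\mathcal A)\big) \tag{7}$$
*for every light $M\subseteq V$ and every weakly sparse $\mathcal O$ covering $V\setminus M$. Here $C$ is an absolute constant.*

*Proof.* Put
$$N=\lceil\xi^{-2}\rceil,\quad L=N^3,\quad\Gamma=N^5,\quad q=25L\Gamma^{2N},\quad\chi=220L\Gamma^{2N}.$$
A *seed* consists of $o\in\{1,\dots,N\}$, $\rho\in[3,4]$, $\sigma\in[1,2]$ and an ordering of $\{1,\dots,\chi\}$. The numbers $\rho$ and $\sigma$ will matter only through comparisons with distances, so there are polynomially many essentially different seeds. The algorithm tries all of them. In the analysis, the four components are independent and uniformly distributed.

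*Levels and territories.* Let $b_j=\Gamma^{2(o+jN)}$ for $j\ge0$. The *level* of a ball $B$ is the least $j$ with $\mu(B)<b_j$. A ball of level $j$ has weight at least $b_j/\Gamma^{2N}$. We use the levels up to the highest level of any ball.

Order the atoms by non-increasing radius. The *territory* of $A$ consists of the points of $V\cap B(c_A,\rho r_A)$ that lie in no earlier territory. The territories partition $V$. The ball $\hat A=B(c_A,4r_A)$ covers the territory of $A$ and has weight at most $4\mu(A)$.

*Nets.* A point is *$j$-dense* if the atoms of level at most $j$ with centers at distance at most $5b_j$ from it have total weight at least $b_j/(20\Gamma^{2N})$. The *$j$-net* is a maximal set of $j$-dense points at pairwise distances above $10b_j$. It is chosen depending only on $o$.

At most $\chi$ net points are at distance at most $5Lb_j$ from any point $p$. Indeed, the sets of atoms that make them dense are disjoint and lie within $(p,(5L+6)b_j)$, so their total weight is at most $11Lb_j$.

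We can therefore greedily give the net points tags from $\{1,\dots,\chi\}$ so that net points at distance at most $5Lb_j$ have different tags. For $p\in P$, consider the net points at distance at most $\sigma Lb_j$ from $p$. Let $g_j(p)$ be the one whose tag is first in the ordering of the seed. If there is none, $g_j(p)$ is undefined.

*Blocks.* A *block* is a set of atoms together with a point called its *pivot*. The *items* of level $j$ are the blocks of level $j-1$, if $j\ge1$, and the atoms of level $j$. The pivot of an atom is its center. Items whose pivots have the same image under $g_j$ are united into a block of level $j$, whose pivot is that image. An item with undefined image forms a block by itself and keeps its pivot.

The blocks of level $j$ thus partition the atoms of level at most $j$. Among the items of a block, the blocks are its *children* and the atoms are its *own* atoms. Since $3Lb_{j-1}\le b_j$, induction on $j$ gives
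$$d(p,c_A)+4r_A\le\begin{cases}4b_j&\text{if $A$ is in an item of level $j$ with pivot $p$,}\\ 3Lb_j&\text{if $A$ is in a block of level $j$ with pivot $p$.}\end{cases} \tag{8}$$
For a block $X$, let $V(X)$ be the union of the territories of its own atoms. Let $T(X)$ be the union of the territories of all its atoms.

> **Algorithm 2: Refine$(V,z,\mathcal A)$**
>
> For each seed, start from state $z$ and process the blocks $X$ in order of increasing level:
> 1. For every family $\mathcal G$ of at most $q$ balls, simulate the solver on $V(X)\setminus\bigcup\mathcal G$ from the current state. Let $\mathcal S_{\mathcal G}$ and $\Delta_{\mathcal G}$ be its output and payment.
> 2. If $\mu(\mathcal S_{\mathcal G})+\gamma\Delta_{\mathcal G}$ exceeds four times the weight of the own atoms of $X$, use instead the balls $\hat A$ of these atoms, with no discards.
> 3. Let $\mathcal S'_{\mathcal G}$ consist of $\mathcal G$, $\mathcal S_{\mathcal G}$, and the families $\mathcal S(Y)$ of the children $Y$ with $T(Y)\not\subseteq\bigcup\mathcal G$.
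> 4. Choose $\mathcal G$ minimizing $\mu(\mathcal S'_{\mathcal G})+\gamma\Delta_{\mathcal G}$ and carry out its discards. Set $\mathcal S(X)=\mathcal S'_{\mathcal G}$ and $\Delta(X)=\Delta_{\mathcal G}$.
>
> The outcome for the seed is the union $\mathcal S$ of the families $\mathcal S(X)$ of the highest level, with payment $\Delta=\sum_X\Delta(X)$. Return the outcome minimizing $\mu(\mathcal S)+\xi\gamma\Delta$.

By induction, $\mathcal S(X)$ covers the points of $T(X)$ that were not discarded. The running time is polynomial. Fix $\mathcal O$ and $M$. It remains to prove (7) for one seed.

*Classifying the balls of $\mathcal O$.* For $B\in\mathcal O$, let $I(B)$ be the set of atoms whose territories meet $B$. We ignore balls that miss $V$. Call $B$ *borderline* if $b_j/\Gamma\le\mu(B)<\Gamma b_j$ for some $j$. This has probability at most $1/N$. A ball $B$ of level $j$ that is not borderline is called

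- *inner* if $I(B)$ consists of one atom, of level above $j$;
- *regular for $X$* if $I(B)$ is contained in the block $X$ of level $j$.

All other balls, including the borderline ones, are *bad*.

We give each inner ball $B$ to its atom $A$. Since $\mu(A)\ge b_j>\Gamma\mu(B)$, we have $r_A\ge\Gamma\mu(B)/2$, so inner balls are small. For a bad ball $B$, we give each $A\in I(B)$ the lighter of $B$ and $\hat A$. This uses weight at most
$$\mathrm{rep}(B)=\sum_{A\in I(B)}\min(\mu(B),4\mu(A)).$$
Define $\mathrm{loss}=\sum_{B\text{ bad}}\max(0,\,5\,\mathrm{rep}(B)-\mu(B))$.

**Claim.** $\mathbb E[\mathrm{loss}]=O(\xi)\,(\mathrm{cost}(\mathcal O)+\mathrm{cost}(\mathcal A))$.

Fix $B\in\mathcal O$ and write $w=\mu(B)$. We first bound $\mathrm{rep}(B)$. The atoms of $I(B)$ with $r_A\le w$ lie within $(c_B,6w)$, so they contribute $O(w)$. For any $R\ge w$, sparsity at $(c_B,12R)$ shows that at most $24$ atoms satisfy $r_A\in[R,2R)$ and $d(c_A,c_B)\le5r_A$. Hence $I(B)$ has $O(\log\Gamma)$ atoms with $w<r_A<\Gamma w/2$.

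Call an atom *huge* if $r_A\ge\Gamma w/2$. Let $\nu$ count the huge atoms with $|\rho r_A-d(c_A,c_B)|\le r_B$. An atom is counted with probability at most $2r_B/r_A$, and only if $d(c_A,c_B)\le5r_A$. Summing over dyadic ranges of radii gives $\mathbb E[\nu]=O(1/\Gamma)$. A huge atom of $I(B)$ that is not counted satisfies $B\subseteq B(c_A,\rho r_A)$, so it is the last atom of $I(B)$ in our order. Therefore
$$\mathrm{rep}(B)\le(O(\log N)+\nu)\,w. \tag{9}$$

Next we show that $B$ contributes to the loss with probability $O(1/N)$. We may suppose that $B$ is not borderline and that $\nu=0$. Let $j$ be the level of $B$. If some atom of $I(B)$ has level above $j$, then so does the first atom of $I(B)$. That atom is huge and hence also last, so $B$ is inner.

So suppose that all atoms of $I(B)$ have level at most $j$. Their centers lie in $K=B(c_B,5b_j)$, and by (8) so do the pivots of their items of level $j$. If $c_B$ is not $j$-dense, then $5\,\mathrm{rep}(B)\le20\mu(I(B))<w$, and $B$ contributes nothing. If $c_B$ is $j$-dense, then $g_j$ is defined on $K$, and $B$ is regular whenever $g_j$ is constant on $K$.

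For fixed $o$ with $c_B$ being $j$-dense, we bound the probability that $g_j$ is not constant on $K$ as in [8]. List the net points $p_1,p_2,\dots$ at distance at most $(2L+5)b_j$ from $c_B$, nearest first. They have distinct tags. Among those at distance at most $(\sigma L+5)b_j$, let $p_i$ have the first tag. Then $p_i$ precedes $p_1,\dots,p_{i-1}$ in the ordering. Moreover, $g_j$ equals $p_i$ on all of $K$ unless $|\sigma Lb_j-d(c_B,p_i)|\le5b_j$. So the probability is at most $\sum_{i\le\chi}10/(Li)=O(1/N)$.

Together with (9), this shows that the expected contribution of $B$ is $O(\log N/N)\,w=O(\xi)\,w$.

It remains to bound the total weight of the balls that can be bad. Call a ball or an atom *tiny* if its radius is below $1/100$. The balls of $\mathcal O$ that are not tiny have weight $O(\mathrm{cost}(\mathcal O))$. If an atom $A$ is not tiny, then the tiny balls of $\mathcal O$ meeting $\hat A$ lie within $(c_A,6r_A)$. By weak sparsity, their weight is $O(r_A)$.

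For any other ball $B\in\mathcal O$, both $B$ and all atoms of $I(B)$ are tiny. Two such atoms $A,A'$ would lie within $(c_A,0.11)$ and have weight at least $2$, contrary to sparsity. So $I(B)$ is a single atom of level $0$, and $B$ is regular for every seed. This proves the claim.

*Comparing with $\mathcal O$.* Fix a seed whose loss is at most its expectation, and let $X$ be a block of level $j$ with pivot $p$. By (8), the balls regular for $X$ lie within $(p,4Lb_j)$. Their total weight is at most $25Lb_j$, so there are at most $q$ of them.

Let $\mathcal G(X)$ consist of these balls, each enlarged by $6Lb_{j-1}$ if $j\ge1$. They are not borderline, so for $j\ge1$ each has $r_B\ge\Gamma b_{j-1}/2$, and the enlargement is at most $\xi r_B$.

Suppose that a ball $B$ regular for $X$ meets $T(Y)$ for a child $Y$ of $X$. By (8), the enlargement of $B$ covers $T(Y)$, and all atoms of $Y$ lie within $(c_B,2r_B)$. We then call $Y$ and all its descendants *dormant*. The other blocks are *active*. Step 2 and the sparsity of $\mathcal A$ give
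$$\gamma\sum_{X\text{ dormant}}\Delta(X)\le4\sum_{B\in\mathcal O:\,r_B\ge1}(1+4r_B)\le20\,\mathrm{cost}(\mathcal O). \tag{10}$$

Let $X$ be active, and let $\mathcal O(X)$ consist of the balls given to its own atoms. A regular ball that meets $V(X)$ is regular for $X$, since otherwise $X$ would be dormant. Thus $\mathcal G(X)\cup\mathcal O(X)$ covers $V(X)\setminus M$. Also, $\mathcal G(X)$ covers $T(Y)$ for every dormant child $Y$. The algorithm tries $\mathcal G(X)$. So, with $z'$ the final state, (6) gives
$$\mu(\mathcal S(X))+\gamma\Delta(X)\le\mu(\mathcal G(X))+(1+\delta)\mu(\mathcal O(X))+y_{z'}(M\cap V(X))+\sum_{Y\text{ active child of }X}\mu(\mathcal S(Y)).$$
Sum this over the active blocks, and use (5) and $1+\delta\le5$:
$$\mu(\mathcal S)+\gamma\sum_{X\text{ active}}\Delta(X)\le\mu(\mathcal O)+\delta\mu(\mathcal O_{\rm small})+\xi\,\mathrm{cost}(\mathcal O)+\mathrm{loss}+y_z(M)+t\Delta.$$
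By (10), the left side is at least $\mu(\mathcal S)+2\xi\gamma\Delta-40\xi\,\mathrm{cost}(\mathcal O)$. Since $t\le\xi\gamma$, inequality (7) follows from the claim. ∎

### 4.3. Improving the solver

When the atoms come from Algorithm 1, they are tight. This will let us assume that the big balls, on which (7) loses almost nothing, carry a substantial part of the weight.

**Lemma 8.** *There is an absolute constant $c\in(0,1/8]$ such that a $(\delta,\gamma)$-solver with $0<\delta\le4$ yields a $(\delta-c\delta^2,\ \Omega(\delta^2\gamma))$-solver. Hence a $(\delta,\delta^{O(1/\delta)})$-solver exists for every fixed $\delta\in(0,1/2]$.*

*Proof.* Let $\xi$ be a sufficiently small constant multiple of $\delta^2$, and let $t\le\xi\gamma$. Run Algorithm 1 on $V$, obtaining $\alpha$, $\mathcal A$ and a state $z'$. Then run Algorithm 2 from $z'$ on the points that were not discarded.

Let $M\subseteq V$ be light, and let $\mathcal O^*$ cover $V\setminus M$. Among all families covering $V\setminus M$, let $\mathcal O$ minimize
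$$G(\mathcal O)=(1+\delta/2)\,\mu(\mathcal O_{\rm big})+(1+\delta)\,\mu(\mathcal O_{\rm small}).$$
Then $G(\mathcal O)\le(1+\delta)\mu(\mathcal O^*)$. The members of $\mathcal O$ within $(p,R)$ could be replaced by $B(p,R)$, so $\mathcal O$ is weakly sparse.

Call an atom $A$ *exposed* if $r_A>0$ and no atom $A'$ satisfies $r_{A'}\ge10r_A$ and $d(c_A,c_{A'})\le6r_{A'}$. Let $\mathcal A^*$ be the set of exposed atoms. Starting from any atom $A$ of positive radius, pass repeatedly to such an $A'$. We reach an exposed atom $A^*$ with $r_{A^*}\ge r_A$ and $d(c_A,c_{A^*})\le7r_{A^*}$. So every small ball lies within $(c_{A^*},13r_{A^*})$ for some exposed $A^*$. Weak sparsity gives
$$\mu(\mathcal O_{\rm small})\le65\,\mu(\mathcal A^*). \tag{11}$$

Let $A$ be exposed, and let $B$ be a ball that meets $A$ and is small because of an atom $A'$. If $r_{A'}\ge10r_A$, then $d(c_A,c_{A'})\le r_A+r_B+5r_{A'}\le6r_{A'}$, which is impossible. Hence $r_B\le10\xi r_A$.

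It follows that $B(c_A,(1+20\xi)r_A)$ contains every small ball that meets $A$. This ball is itself big, because it meets $A$ and has radius at least $r_A$. By the minimality of $G(\mathcal O)$, the small balls of $\mathcal O$ that meet $A$ have total weight at most
$$\frac{1+\delta/2}{1+\delta}\,(1+20\xi)\,\mu(A)\le\Big(1-\frac\delta{20}\Big)\mu(A).$$

Recall that $\alpha(A)=\mu(A)$ and that $\alpha(B)\le\mu(B)$ for every $B$. So the points of $A$ that lie in $M$ or in big balls of $\mathcal O$ have $\alpha$-value at least $\delta\mu(A)/20$. The atoms are disjoint, and therefore
$$\frac{\delta}{20}\,\mu(\mathcal A^*)\le\alpha(M)+\mu(\mathcal O_{\rm big}).$$
With (11), this gives $G(\mathcal O)\le(6520/\delta)(\alpha(M)+\mu(\mathcal O_{\rm big}))$. Put $c=1/26080$. Then
$$\mu(\mathcal O)+\delta\mu(\mathcal O_{\rm small})=G(\mathcal O)-\frac\delta2\,\mu(\mathcal O_{\rm big})\le(1+\delta-2c\delta^2)\,\mu(\mathcal O^*)+2\alpha(M).$$

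Let $W=\mu(\mathcal O^*)+y_z(M)$. By Lemma 6, both $\mathrm{cost}(\mathcal A)$ and the payment of Algorithm 1 are at most $2W$. By (5), $\alpha(M)\le y_{z'}(M)\le y_z(M)+2\xi W$. Also $\mathrm{cost}(\mathcal O)\le5W$. If $\Delta$ is the total payment of the two algorithms, Lemma 7 now yields
$$\mu(\mathcal S)+\xi\gamma\Delta\le(1+\delta-2c\delta^2)\mu(\mathcal O^*)+3y_z(M)+O(\xi)W\le(1+\delta-c\delta^2)\mu(\mathcal O^*)+4y_z(M).$$
Rescaling the state gives a $(\delta-c\delta^2,\ \xi\gamma/4)$-solver.

Each application raises $1/\delta$ by at least $c$ and at most doubles it. Starting from the solver of Lemma 6, we reach any target $\delta$ after $O(1/\delta)$ applications. ∎

### 4.4. Main algorithm

*Proof of Theorem 5.* We verify the hypothesis of Lemma 2 with $\beta=1+\varepsilon$. After scaling to $\lambda=1$, we have $\tau\ge1/3$, and we need a family of weight at most $k+(1+\varepsilon)\tau$. Let $\xi$ be a sufficiently small constant multiple of $\varepsilon$. Take a $(\xi,\gamma)$-solver from Lemma 8, and set $t=\xi\gamma$.

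Any family $\mathcal F$ can be made sparse in polynomial time. While its members within some $(p,R)$ weigh more than $1+2R$, replace them by $B(p,R)$. Each such *merge* lowers the number of balls and keeps all covered points covered. For every $s\in[1,2]$, it does not increase $|\mathcal F|+s\cdot\mathrm{cost}(\mathcal F)$.

*The starting solution.* Apply Lemma 3 with $\theta=1/4$ and multiplier $1/2$, and then merge. This gives a sparse family $\mathcal A$ with
$$|\mathcal A|+2\,\mathrm{cost}(\mathcal A)\le k+30\tau,$$
such that $\mathrm{out}(\mathcal A)$ has load $O(\log\omega)$. Let $E=\mu(\mathcal A)-k-(1+\varepsilon)\tau$ be its excess weight. If $E\le0$, return $\mathcal A$. Otherwise both $E$ and $\mathrm{cost}(\mathcal A)$ are at most $30\tau$.

*Refinement.* Run Algorithm 2 on $V=U\cap\bigcup\mathcal A$ from the state with all $z_i=\tau/\omega$. For the analysis, merge a feasible solution into a sparse family $\mathcal O$, and put $M=V\setminus\bigcup\mathcal O$. Then $M$ is light, so $y_z(M)\le t\tau$. Since $C\xi\le1$, we also have $\mu(\mathcal O)+C\xi\,\mathrm{cost}(\mathcal O)\le k+(1+C\xi)\tau$.

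Every small ball lies within $(c_A,6r_A)$ for an atom with $r_A\ge1$, so $\mu(\mathcal O_{\rm small})\le13\,\mathrm{cost}(\mathcal A)$. Thus (7) gives
$$\mu(\mathcal S)+t\Delta\le k+(1+O(\xi))\tau\le k+(1+\varepsilon)\tau. \tag{12}$$

*Limiting the payment.* The payment $\Delta$ can be large when $\mu(\mathcal S)$ is far below $k$, so we use $\mathcal S$ only in some pieces. For a piece $\Pi$, let the *gain* $g_\Pi$ be the weight of $\mathcal A$ in $\Pi$ minus the weight of $\mathcal S$ in $\Pi$. Let $\Delta_\Pi$ be the amount paid for points of $\Pi$.

By (12), $\sum_\Pi(g_\Pi-t\Delta_\Pi)\ge E$. So the pieces with $g_\Pi\ge t\Delta_\Pi$ have total gain at least $E$. Select such pieces one at a time until their total gain reaches $E$. Return the family that agrees with $\mathcal S$ in the selected pieces and with $\mathcal A$ elsewhere. Its weight is at most $k+(1+\varepsilon)\tau$.

All balls in a piece lie within $(p,3\varepsilon\tau)$ for some $p$, so sparsity gives $g_\Pi\le1+6\varepsilon\tau\le9\tau$. The selected pieces therefore have total gain at most $39\tau$ and total payment at most $39\tau/t$.

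Suppose that $\ell$ points of $P_i$ were discarded in the selected pieces. If $m_i=0$, then $\ell=0$, because the payment is finite. Otherwise each discard from $P_i$ multiplies $z_i$ by $1+t/m_i$. So the amount paid for these $\ell$ points is at least $(\tau/\omega)\big((1+t/m_i)^\ell-1\big)$. It follows that
$$\ell\le\frac{2m_i}{t}\ln\frac{40\omega}{t}.$$
Every outlier of the returned family is such a point or lies in $\mathrm{out}(\mathcal A)$. Since $1/t=(2/\varepsilon)^{O(1/\varepsilon)}$, the theorem follows from Lemma 2 after rescaling $\varepsilon$. ∎

## 5. A nearly matching lower bound on the violation

Logarithms in this section are binary.

**Theorem 9.** *For every integer $h\ge1$ there is $c_h>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, colorful sum of radii has no randomized polynomial-time algorithm that is a*
$$\Big(1+4^{-h-1},\ \ c_h\,\frac{\log\omega}{\log^{(h+1)}\omega}\Big)\text{-approximation}$$
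*for all sufficiently large $\omega$.*

We reduce from label cover. An instance is a bipartite graph with edge set $E$, alphabets $\Sigma$ and $\Sigma'$ for the left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by a labeling.

Dinur and Steurer [12] prove the following for every constant $c$. For instances whose size and alphabet sizes are at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$. We take $c=4$ and assume that $N$ is large in terms of $h$.

*Proof of Theorem 9.*

*Tests.* A *test with $r$ slots* is drawn as follows. Let $b$ be the right end of a uniformly random edge. Independently for each slot $i\le r$, draw a uniform edge $e_i$ at $b$, and then a uniform edge $v_i$ at the left end of $e_i$. Each $v_i$ is uniform on $E$. Finally, draw a uniform function $f:\Sigma'\to\{1,\dots,r\}$. A label $\sigma\in\Sigma$ *fires* slot $i$ if $f(\pi_{e_i}(\sigma))=i$.

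For a map $\varphi:E\to\Sigma$, consider the $r$ projections $\pi_{e_i}(\varphi(v_i))$. We need two facts.

- **(a)** Suppose that the value is $1$, and let $\varphi(v)$ be the label of the left end of $v$ in an optimal labeling. Then all projections coincide. So there is exactly one slot $i$ that is fired by $\varphi(v_i)$.
- **(b)** For any $\varphi$, two given slots have equal projections with probability at most the value.

To see (b), label each left vertex by $\varphi(v)$ for a random edge $v$ at it. Independently, label each right vertex by the projection of a random slot drawn at it. The expected fraction of satisfied edges equals the probability in question.

*The metric.* Put $R_j=(4|E|)^{-j}$, $k=\sum_{j=1}^h|E|^j$ and $D=8k$. We define $j$-cells and $j$-gadgets for decreasing $j$.

- An *$h$-cell* consists of $D$ *sites* at mutual distance $2R_h$.
- A *$j$-gadget*, for $1\le j\le h$, consists of $D$ *guards* and, for each $\sigma\in\Sigma$, a *hub* $c_\sigma$ and a $j$-cell $K_\sigma$. The hub $c_\sigma$ is at distance $R_j$ from the other hubs, from the guards, and from all points of the cells $K_{\sigma'}$ with $\sigma'\ne\sigma$. Every other pair of points not in a common $j$-cell is at distance $2R_j$.
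- A *$(j-1)$-cell* consists of one $j$-gadget for each $v\in E$. Points of different gadgets are at distance $2R_{j-1}$.

A $j$-cell has diameter at most $2R_j$, and all its points are equidistant from any outside point. The triangle inequality follows by induction. Our space is a $0$-cell, which has at most $8hN^{3h}$ sites.

*The classes.* Put $r_j=\lfloor\log^{(j)}N/\log^{(j+1)}N\rfloor$ and $T=r_1\cdots r_h$. Then
$$2^{-h}\frac{\log N}{\log^{(h+1)}N}\le T\le\log N,\qquad r_1\cdots r_j\log r_j\le\log N\quad(1\le j\le h). \tag{13}$$

A *pattern* is a random multiset of sites of a cell. For an $h$-cell, it is one uniform site. For a $(j-1)$-cell, draw a test with $r_j$ slots, and for each slot $i$ draw an independent pattern $C_i$ for a $j$-cell. For every label $\sigma$ that fires slot $i$, place a copy of $C_i$ in the cell $K_\sigma$ of gadget $v_i$.

Draw $64hN^{4h}$ independent patterns for the $0$-cell. Each becomes a class with budget $1$, with its points located at the sites of the pattern. One more class, with budget $0$, consists of all hubs and guards. The instance has polynomial size. By (13), for a suitable $c_h$ we have $T/2\ge c_h\log\omega/\log^{(h+1)}\omega$. Let $W=\sum_{j=1}^h4^{-j}<1/3$.

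*Completeness.* Suppose that the value is $1$, and take $\varphi$ from (a). In gadget $v$ of the $0$-cell, open $B(c_{\varphi(v)},R_1)$, which covers the whole gadget except for $K_{\varphi(v)}$. Continue in the same way inside each uncovered cell, using radius $R_j$ in $j$-gadgets. This opens $k$ balls of total radius $W$ and covers all hubs and guards. By (a) and induction, exactly one point of each pattern stays uncovered. Hence $\mathrm{OPT}\le W$.

*Soundness.* Suppose that the value is at most $(\log N)^{-4}$. Let $\mathcal S$ be any family of at most $k$ balls in the $0$-cell that covers all guards and has cost at most $(1+4^{-h-1})W$. We show that a random pattern has more than $T/2$ uncovered points with probability at least $N^{-h}/4$.

Call a gadget *sealed* if no ball of $\mathcal S$ centered outside it meets it. All $1$-gadgets are sealed, since $\mathrm{cost}(\mathcal S)<2R_0$. Call a sealed $j$-gadget *expensive* if the balls centered in it have total radius at least $2R_j$.

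Consider a sealed $j$-gadget that is not expensive. As $D>k$, some ball contains two of its guards. That ball is centered at a hub $c_\sigma$ and has radius in $[R_j,2R_j)$. We say that the gadget *selects* $\sigma$. All other balls centered in the gadget have radius below $R_j$. So if $j<h$, all gadgets of $K_\sigma$ are sealed. If $j=h$, at most $k=D/8$ sites of $K_\sigma$ are covered. Let every other gadget select an arbitrary label.

Descend from the $0$-cell by repeatedly choosing a uniform gadget and entering its selected cell. Let $\eta$ be the probability of meeting an expensive gadget. Each $j$-gadget that can be reached is reached with probability $|E|^{-j}$, and $|E|^jR_j=4^{-j}$. So $\mathrm{cost}(\mathcal S)$ is at least the expectation of the following quantity. It is $W$ if no expensive gadget is met. If the first expensive gadget met is a $j$-gadget, it is
$$\sum_{1\le i<j}4^{-i}+2\cdot4^{-j}\ \ge\ W+\tfrac23\,4^{-h}.$$
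Since $\mathrm{cost}(\mathcal S)\le W+4^{-h}/12$, we get $\eta\le1/8$. Hence a uniform site of the final $h$-cell is covered with probability at most $1/4$.

Now draw a pattern for the $0$-cell. Its tests form a tree with $T$ leaves and at most $hT$ tests. Reveal everything except the functions $f$. By following the edges $v_i$ and the selected labels, attach each test to a cell and each leaf to a site. Each of these $T$ sites is distributed as in the descent above. By Markov's inequality, more than $T/2$ of them are uncovered with probability at least $1/2$.

The selections in the cell of a test define a map $\varphi:E\to\Sigma$ that is independent of that test. By (b), the probability that some test has two equal projections is at most $hT^3(\log N)^{-4}\le1/4$. So with probability at least $1/4$, more than $T/2$ of the sites are uncovered and each test has distinct projections.

Given this event, the selected labels fire all slots of a test with $r_j$ slots with probability $r_j^{-r_j}$, independently over the tests. By (13), they do so in all tests with probability
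$$\prod_{j=1}^hr_j^{-r_1\cdots r_j}\ge N^{-h}.$$
In that case each of the $T$ leaves contributes a point of the pattern at its site. This proves the bound $N^{-h}/4$.

There are at most $2^{8hN^{3h}}$ possible sets of covered sites. For each set that arises from such a family $\mathcal S$, the probability that no class has more than $T/2$ uncovered points is at most $e^{-16hN^{3h}}$. So with high probability, no $k$ balls of cost at most $(1+4^{-h-1})W$ have violation at most $T/2$.

An algorithm as in the theorem finds such balls when the value is $1$, and its output can be checked. It would therefore place NP in BPP. ∎

**Remark 2.** Replacing $D$ by $8ak$ and multiplying the number of patterns by $a$ shows that Theorem 9 also holds for algorithms that may open $ak$ balls, for any fixed integer $a$. Theorems 5 and 9 leave open the exact order of the best violation for each fixed $\varepsilon$.
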